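# A Tutte-type Condition for Almost Complete Strong Structural Controllability in Locally Tree-like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when almost all of a locally tree-like network with Laplacian dynamics can be made controllable for every choice of edge weights. Here, locally tree-like means that all cycles up to any fixed length can be destroyed by deleting $o(n)$ of the $n$ nodes. Degrees may be unbounded. For connected networks of this kind, a leader set can be enlarged by $o(n)$ nodes so that the strong structurally controllable subspace (SSCS) has dimension $n-o(n)$ if and only if deleting any node set $S$ leaves at most $|S|+o(n)$ leader-free components. No extra leaders are needed if all nodes reach leaders along paths of bounded length and congestion. We also give an explicit lower bound in terms of short paths from the leaders, and apply it to Erdős–Rényi graphs with average degree $d\to\infty$, $d=n^{o(1)}$. For fixed $\alpha\in(0,1)$, with high probability every set of $\alpha n$ leaders gives dimension $n-o(n)$, whereas the distance-based, zero-forcing and combined bounds certify only $\alpha n+o(n)$.

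## I. Introduction

The coupling weights of a large network are rarely known, so one would like controllability guarantees that depend only on the graph and the leaders. The dimension of the strong structurally controllable subspace (SSCS) is such a guarantee. It is the smallest dimension of the controllable subspace over all positive edge weights.

This dimension is usually estimated from below, using distances to leaders [2], zero forcing [3], or both [4]. Shabbir, Abbas, Yazıcıoğlu and Koutsoukos [1] gave algorithms for the distance-based bound and used it for leader selection. They also found that it beats the zero-forcing bound on random graphs. Such comparisons leave open how much of these networks is actually controllable for all weights, and what prevents the rest from being so.

In this paper, we identify the obstruction to almost complete controllability in networks with few short cycles. If deleting $s$ nodes leaves $c$ leader-free components, then suitable weights make $c-s$ modes uncontrollable. We show that in locally tree-like networks, up to $o(n)$ leaders and $o(n)$ modes, the absence of this obstruction is also sufficient.

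*Contributions:* We prove a necessary and sufficient condition for the dimension of SSCS to be $n-o(n)$ in connected, locally tree-like networks. It applies directly when the leaders are well spread (Theorem II.1), and to arbitrary leader sets when $o(n)$ leaders may be added (Theorem VI.2). In particular, we characterize the networks in this class for which $o(n)$ leaders suffice. We also give an explicit bound that, on graphs of large girth, is computed by a linear program (Theorem IV.1). Finally, we show that the bounds of [2]–[4] can miss almost the entire dimension on sparse random graphs (Theorem VII.1). Our lower bounds remain valid for signed and asymmetric nonzero weights and arbitrary self-loops.

### A. Related Work

Strong structural controllability goes back to [5]. For arbitrary nonzero weights and a free diagonal, it holds exactly when the leaders form a zero forcing set [6]. In good expanders such sets have linear size [7]. Conditions for complete controllability under diffusive coupling on paths, cycles and trees appear in [8], and [9] is a recent survey. For generic weights, controllability is governed by paths, cycles and matchings [10], [11], but that theory does not cover worst-case weights.

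Counts of components minus separating nodes determine the maximum eigenvalue multiplicity of a tree [12]. They also describe the spectral atoms of unimodular trees [13] and of universal covers [14]. Our count for a single eigenvalue, inside Lemma V.4, is of this type. The difficulty in controllability is that the uncontrollable modes may have a linear number of distinct eigenvalues, so multiplicity bounds do not suffice.

We use Friedman's maximum excess of a sheaf on a graph, with its lattice property and its relation to twisted coefficients [15]. Proposition III.2 is a tool in the spirit of Lück approximation [16], [17]. We prove it in full because we need it uniformly in the coefficients and degrees. The idea of bounding a rank after adapting the inner products comes from work on design matrices [18].

Section II states the main result, and Section III reduces the problem to a local quantity. Section IV gives the explicit bound, and Section V proves the main result. Sections VI and VII treat leader selection and random graphs, and Section VIII concludes.

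## II. Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and a set $V_\ell$ of $m$ leaders. The other nodes are followers. We write $u\sim v$ for adjacency and $N[\cdot]$ for closed neighborhoods. The dynamics are
$$\dot x=-L_wx+Bu,$$
where $L_w$ is the Laplacian for positive weights $w$, and the columns of $B$ are the unit vectors of the leaders.

### A. Strong Structural Controllability

The dimension of SSCS is
$$\gamma=\gamma(G,V_\ell)=\min_w\operatorname{rank}\,[B\;\;L_wB\;\cdots\;L_w^{n-1}B].$$

Let $\mathcal Q(G)$ be the set of real matrices $A$ such that, for $u\ne v$, we have $A_{uv}\neq0$ exactly when $u\sim v$. Define
$$\gamma_K=\min_{A\in\mathcal Q(G)}\operatorname{rank}\,[B\;\;AB\;\cdots\;A^{K-1}B].$$
Then $\gamma_K\le\gamma$. Since $\mathcal Q(G)$ is closed under transposition, $n-\gamma_K$ is the largest dimension, over $A\in\mathcal Q(G)$, of
$$H_K(A)=\{y\in\mathbb R^V:(A^ty)_\ell=0\text{ for all }\ell\in V_\ell,\ 0\le t<K\}.$$

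### B. Main Result

**Definition** (*Deficiency*). Let $c_0(S)$ be the number of components of $G-S$ that contain no leader. Then
$$\operatorname{def}=\operatorname{def}(G,V_\ell)=\max_{S\subseteq V}\big(c_0(S)-|S|\big)\ge0 .$$

**Definition** (*Spread leaders*). The leaders are *$q$-spread* if one can choose, for every node, a path with at most $q$ nodes from it to a leader, so that each node lies on at most $q$ of the chosen paths.

**Definition** (*Locally tree-like*). Let $\tau_r$ be the least number of nodes whose deletion leaves no cycle of length at most $2r$. A sequence of graphs with $n\to\infty$ is *locally tree-like* if $\tau_r=o(n)$ for every fixed $r$.

**Theorem II.1.** *For every integer $q\ge1$ and every $\epsilon>0$ there is an integer $K=K(q,\epsilon)$ with the following property. If $G$ is connected and $V_\ell$ is $q$-spread, then for every integer $r\ge1$,*
$$\operatorname{def}\;\le\; n-\gamma\;\le\; n-\gamma_K\;\le\;\epsilon n+K\Big(\operatorname{def}+\frac{4n}{r}+2\tau_r\Big).$$
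*In particular, for connected, locally tree-like graphs with $q$-spread leaders and $q$ fixed, $\gamma=n-o(n)$ if and only if $\operatorname{def}=o(n)$.*

## III. Reduction to a Local Quantity

In this section, we compare $\dim H_K(A)$ with a count of local unknowns minus local equations.

**Definition** (*Local system*). A *local system* on $G$ assigns to each node $v$ a finite-dimensional vector space $F_v$ and a subspace $X_v\subseteq\bigoplus_{u\in N[v]}F_u$, whose codimension is denoted by $c_v$. Its *solution space* $H$ consists of all $y\in\bigoplus_vF_v$ whose restriction to each $N[v]$ lies in $X_v$.

A *subsystem* $\mathcal M$ consists of subspaces $M_v\subseteq X_v$ for the nodes and $M_{uv}\subseteq F_u\oplus F_v$ for the edges, such that the coordinate projection maps $M_v$ into $M_e$ whenever $v\in e$. Its *excess* is
$$\chi(\mathcal M)=\sum_v\dim M_v-\sum_e\dim M_e .$$
Let $\kappa$ be the largest excess of a subsystem.

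Requiring elements of $M_u$ and $M_v$ to agree on the edge $uv$ imposes $\dim M_{uv}$ linear equations. A family that agrees on every edge is a solution. Hence $0\le\kappa\le\dim H$.

Call $\mathcal M$ *reduced* if all projections $M_v\to M_e$ are onto. In that case, all spaces of $\mathcal M$ that have a coordinate $y_v$ project onto the same subspace $W_v\subseteq F_v$. We write
$$h_v=\dim W_v,\qquad I_{uv}=h_u+h_v-\dim M_{uv}\ge0,$$
$$W_{u|v}=\{y_u:\ y\in M_{uv},\ y_v=0\}.$$
Then $\dim W_{u|v}=\dim M_{uv}-h_v=h_u-I_{uv}$.

Let $\rho_v$ be the codimension of $\{y\in M_v:y_v=0\}$ in $\bigoplus_{u\sim v}W_{u|v}$. Summing $\dim M_v=h_v+\sum_{u\sim v}(h_u-I_{uv})-\rho_v$ gives
$$\chi(\mathcal M)=\sum_vh_v-\sum_eI_e-\sum_v\rho_v. \tag{1}$$

**Observation III.1.** *Over any field, the following hold.*

*(i) Every subsystem contains a reduced subsystem of at least the same excess.*

*(ii) There is a smallest subsystem of excess $\kappa$, called the* core*, and it is reduced.*

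*(iii) If $\mathcal M$ is reduced and $Y\subseteq V$, then $\mathcal M$ contains a reduced subsystem with $W_v=0$ on $Y$ and excess at least $\chi(\mathcal M)-\sum_{v\in Y}h_v$.*

*Proof:* For (i), suppose the image of $M_v$ in $M_{uv}$ has codimension $c>0$. Replace $M_{uv}$ by this image and $M_u$ by its preimage, which has codimension at most $c$. The excess does not decrease, and we repeat.

For (ii), we have $\chi(\mathcal M+\mathcal M')+\chi(\mathcal M\cap\mathcal M')=\chi(\mathcal M)+\chi(\mathcal M')$. So the maximizers are closed under intersection, and the smallest one is reduced by (i).

For (iii), impose $y_v=0$ in $M_v$ for each $v\in Y$ and apply (i). ∎

The next result is proved in the Appendix.

**Proposition III.2.** *For a real local system on a graph with no cycle of length at most $2r$,*
$$\dim H\le\kappa+\frac2r\Big(\kappa+\sum_v(\dim F_v+c_v)\Big).$$

From now on, fix $A\in\mathcal Q(G)$. The *$K$-step system* $\mathcal S_K$ has $F_v=\mathbb R^K$ for followers, with coordinates $y_v(0),\dots,y_v(K-1)$, and $F_v=0$ for leaders. At every node, including the leaders, $X_v$ is defined by
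$$y_v(t+1)=\sum_{u\in N[v]}A_{vu}\,y_u(t),\qquad 0\le t\le K-2. \tag{2}$$
Its solution space is isomorphic to $H_K(A)$. Let $\kappa_K$ be its largest excess, so that $0\le\kappa_K\le n$.

**Corollary III.3.** *For all integers $K,r\geq1$, we have $\dim H_K(A)\le\kappa_K+K(4n/r+2\tau_r)$.*

*Proof:* Let $Z$ be a set of $\tau_r$ nodes meeting all cycles of length at most $2r$. Let $H'$ and $\kappa'$ refer to the $K$-step system of the principal submatrix of $A$ on $G-Z$. Solutions of $\mathcal S_K$ that vanish on $Z$ embed in $H'$, so $\dim H_K(A)\le\dim H'+K|Z|$. Since $\kappa'\le n$, $\dim F_v\le K$ and $c_v\le K-1$, Proposition III.2 gives $\dim H'\le\kappa'+4Kn/r$.

A subsystem on $G-Z$ extends to $G$ as follows. Pad its spaces with zeros. At each new node or edge, take all admissible vectors that vanish on $Z$. This lowers the excess by at most $\sum_{z\in Z}c_z$. Hence $\kappa'\le\kappa_K+K|Z|$. ∎

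## IV. A Stem-based Lower Bound

In this section, we bound $\kappa_K$ using paths. A *stem* is a path that starts at a leader, and $|P|$ is its number of nodes. Define
$$\sigma_K=\max\Big\{\sum_P|P|\,x_P:\ x\ge0,\ \sum_{P\ni v}x_P\le1\text{ for all }v\Big\},$$
where $P$ ranges over stems with $|P|\le K$. In particular, $\sigma_K$ is at least the number of nodes covered by any disjoint family of such stems.

**Theorem IV.1.** *For every graph, every leader set and all integers $K,r\ge1$,*
$$\gamma\ge\gamma_K\ge\sigma_K-K\Big(\frac{4n}r+2\tau_r\Big).$$

*Proof:* By Corollary III.3, it suffices to show $\kappa_K\le n-\sigma_K$.

Take a rational optimum $x$ with common denominator $T$, and take $Tx_P$ copies of each stem $P$. At each node, give the copies through it distinct labels from $\{1,\dots,T\}$. The copies through an edge $uv$ match some labels at $u$ with labels at $v$. Extend this to a perfect matching. These matchings define a graph on $V\times\{1,\dots,T\}$, in which the copies lift to disjoint paths covering $T\sigma_K$ nodes. Declare all lifts of leaders to be leaders.

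Lift $A$ to this graph, including its diagonal. Whenever a node $b$ follows a node $a$ on a lifted path, multiply entry $(a,b)$ by $z^{-1}$ and entry $(b,a)$ by $z$. Call the result $\hat A(z)$. Its diagonal blocks are $A_{vv}I$. Its block on an edge is $A_{vu}Z_{vu}$, where $Z_{uv}=Z_{vu}^{-1}$.

As $z\to0$, the matrix $z\hat A(z)$ tends to a matrix $A_+$ that retains only the entries $(a,b)$ above. Every vector of $H_K(A_+)$ vanishes on the lifted paths. Scaling a matrix does not change $H_K$, and rank is lower semicontinuous. So, for small $z\ne0$,
$$\dim H_K(\hat A(z))\le T(n-\sigma_K).$$

Now let $\mathcal M$ be the core of $\mathcal S_K$. Consider families $\xi^v\in M_v\otimes\mathbb R^T$ that satisfy $\xi^v|_e=(I\otimes Z_{vu})\,\xi^u|_e$ on every edge $e=uv$. This equation lies in $M_e\otimes\mathbb R^T$, so these families form a space of dimension at least $T\kappa_K$.

Put $y_v=\xi^v_v$. Then $\xi^v_u(t)=Z_{vu}y_u(t)$, so $y$ determines $\xi$. By (2), $y(t+1)=\hat A(z)y(t)$, and $y$ vanishes at the leaders. Thus $T\kappa_K\le\dim H_K(\hat A(z))$. ∎

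**Remark IV.2.** If $\tau_r=0$ and $K\le r$, a stem is determined by its ends. The linear program then has at most $mn$ variables.

The error term cannot in general be improved by more than a constant factor. Take a cycle with an even number of leaders at spacing $K\ge2$, and let $r=\lfloor(n-1)/2\rfloor$. Then $\sigma_K=n$ and the error term is $O(K)$. With unit weights, the $K-1$ eigenvectors $v\mapsto\sin(\pi iv/K)$, $1\le i<K$, vanish at all leaders.

## V. Proof of the Main Result

We begin with the first inequality of Theorem II.1.

**Lemma V.1.** *If $G$ is connected and $V_\ell\ne\emptyset$, then $\gamma\le n-\operatorname{def}$.*

*Proof:* Fix $S$. For each leader-free component $C$ of $G-S$, the principal submatrix of $L_w$ on $C$ is positive definite. It depends only on the edges meeting $C$, and these edge sets are disjoint for different components. Rescale each of them so that the corresponding submatrix has eigenvalue $1$.

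One eigenvector from each component, extended by zero, gives a space of dimension $c_0(S)$. On this space, $L_wy=y$ holds in all rows outside $S$. Imposing the remaining rows leaves at least $c_0(S)-|S|$ independent eigenvectors that vanish at all leaders. ∎

For the last inequality, we show that most trajectories in the core satisfy short linear recurrences. We then split the trajectories by characteristic root and merge the resulting separators at random.

### A. Short Recurrences

Let $Y_k$ be the set of nodes with $W_v=\mathbb R^k$ in the core of $\mathcal S_k$.

**Lemma V.2.** *Let $v\notin Y_k$ and $K\ge k$. In the core of $\mathcal S_K$, one fixed nontrivial linear relation holds for every $k$ consecutive terms of every element of $W_v$. In particular, $h_v<k$.*

*Proof:* Let $\mathcal M$ and $\mathcal M'$ be the cores of $\mathcal S_K$ and $\mathcal S_k$. Let $\phi$ restrict trajectories to a given window of $k$ consecutive times, and put $\mathcal P=\mathcal M\cap\phi^{-1}\mathcal M'$. At every node and edge, $\mathcal M/\mathcal P\cong(\phi\mathcal M+\mathcal M')/\mathcal M'$. Hence
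$$\chi(\mathcal M)-\chi(\mathcal P)=\chi(\phi\mathcal M+\mathcal M')-\chi(\mathcal M')\le0.$$
By minimality $\mathcal P=\mathcal M$, that is, $\phi\mathcal M\subseteq\mathcal M'$. So all windows at $v$ lie in one proper subspace of $\mathbb R^k$. The $K-k+1$ shifts of a nontrivial relation are independent, which gives $h_v<k$. ∎

For $1\le t\le k$, write $\mathcal M|t$ for the truncation of a subsystem $\mathcal M$ of $\mathcal S_k$ to the times $0,\dots,t-1$. It is a subsystem of $\mathcal S_t$, and it is reduced if $\mathcal M$ is.

**Lemma V.3.** *(i) If $\mathcal M$ is reduced, then $\chi(\mathcal M|t)$ is nonincreasing in $t$. Hence $\kappa_k$ is nonincreasing in $k$.*

*(ii) If the leaders are $q$-spread, $a\ge q$ and $k=4qa$, then*
$$k\,|Y_k|\le2q^2(\kappa_a-\kappa_k).$$

*Proof:* (i) Let $1\le t<k$. Let $J_v(t)$ be the space of values at time $t$ of those elements of $M_v$ that vanish before time $t$. Define $J_e(t)$ in the same way. Then
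$$\chi(\mathcal M|t)-\chi(\mathcal M|t+1)=\sum_e\dim J_e(t)-\sum_v\dim J_v(t). \tag{3}$$

Say that $u\to v$ is a *signal* at time $t$ if $J_{uv}(t)$ contains the vector with $y_u=1$ and $y_v=0$. Let $s_e$ count the signals on the edge $e$, and let $s_v$ count the signals entering $v$. Clearly $\dim J_e(t)\ge s_e$.

By (2), every vector of $J_v(t)$ has $y_v=0$. It can therefore have $y_u\ne0$ only if $u\to v$ is a signal. Thus $\dim J_v(t)\le s_v$.

Call a pair $(e,t)$ or $(v,t)$ a *fault* if its inequality is strict. Since $\sum_es_e=\sum_vs_v$, the quantity (3) is at least the number of faults at time $t$. This proves (i).

(ii) We first show that signals keep moving until they meet a fault. Suppose $u\to v$ is a signal at time $t\le k-2$ and $(v,t)$ is not a fault. Then some element of $M_v$ vanishes before time $t$ and equals the unit vector of $u$ at time $t$. By (2), it has
$$y_v(t+1)=A_{vu}\ne0.$$
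So $v$ is not a leader.

Let $w\ne u$ be another neighbor of $v$. This element vanishes on the edge $vw$ through time $t$, so $J_{vw}(t+1)$ contains a vector with $y_v\ne0$. Unless $(vw,t+1)$ is a fault, that space is spanned by its signals, and so $v\to w$ is a signal at time $t+1$.

Now let $\mathcal M$ be the core of $\mathcal S_k$, and let $v_0\in Y_k$. Let $v_0,\dots,v_p$ be its chosen path to a leader, where $p<q$. We have $h_{v_0}=k$, $h_{v_p}=0$ and
$$h_{v_i}\le h_{v_{i+1}}+\dim W_{v_i|v_{i+1}}.$$
So $\dim W_{v_i|v_{i+1}}\ge k/q=4a$ for some $i$.

The elements of this space have at least $4a$ different first nonzero times. At least $2a$ of these lie in $[a,k-q]$, and at each of them $v_i\to v_{i+1}$ is a signal. Follow each such signal along the path. Without a fault, it would enter the leader by time $k-2$ and give a contradiction. So it meets a fault. The signals move one edge per step, so different starting times give different faults.

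Each fault lies on at most $q$ chosen paths. By (3), the number of faults at times $t\ge a$ is at most $\chi(\mathcal M|a)-\chi(\mathcal M)\le\kappa_a-\kappa_k$. Hence $2a|Y_k|\le q(\kappa_a-\kappa_k)$. ∎

### B. From Recurrences to a Separator

**Lemma V.4.** *Let $j\ge2$ and $K>j^6$. Let $\mathcal M$ be a reduced subsystem of $\mathcal S_K$. Suppose that, for each $v$, the elements of $W_v$ satisfy a common monic linear recurrence of order less than $j$. Then*
$$\chi(\mathcal M)\le j^3\operatorname{def}+\frac{9n}{j}.$$

*Proof:* We may assume $\chi(\mathcal M)\ge0$. Since $h_v\le j$, identity (1) gives
$$\sum_eI_e+\sum_v\rho_v\le jn. \tag{4}$$

Use the recurrences to extend all trajectories to infinite sequences. Any $j^5$ or fewer sequences drawn from the spaces $W_u$ satisfy a common monic recurrence of order at most $j^6\le K-1$. Consequently:

$(*)$ A linear combination of such sequences and their shifts is zero if its first $K-1$ terms are zero.

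*Step 1: Equation (2) holds for all times at most nodes.* Put $U_v=\sum_{u\in N[v]}W_u$ and $b_v=\dim U_v$. On $\bigoplus_{u\sim v}W_{u|v}$, consider the map that returns the first $K-1$ terms of $\sum_{u\sim v}A_{vu}y_u$. It vanishes on $\{y\in M_v:y_v=0\}$, so its rank is at most $\rho_v$. All $A_{vu}$ here are nonzero, so $(*)$ gives
$$\rho_v\ge\min\Big(j^5,\ \dim\sum_{u\sim v}W_{u|v}\Big).$$
Since $W_{u|v}$ has codimension $I_{uv}$ in $W_u$, we get $\min(b_v,j^5)\le h_v+\rho_v+\sum_{u\sim v}I_{uv}$. By (4),
$$\sum_v\min(b_v,j^5)\le3jn. \tag{5}$$
Let $Z=\{v:b_v\ge j^5\}$. Then $|Z|\le3n/j^4$. For $v\notin Z$, property $(*)$ shows that the elements of $M_v$ satisfy (2) for all $t\ge0$.

*Step 2: Splitting by characteristic root.* Extend scalars to $\mathbb C$. All the sequences lie in one finite-dimensional shift-invariant space. Choose a complete shift-invariant flag $0=F^0\subset F^1\subset\cdots$ in it. Let the shift act on $F^i/F^{i-1}\cong\mathbb C$ as multiplication by $\lambda_i$.

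In each $M_v$ and $M_e$, take the elements with all coordinates in $F^i$, and reduce them modulo $F^{i-1}$. This gives a subsystem $\mathcal M^i$ of the unconstrained local system with scalar coordinates, and $\sum_i\chi(\mathcal M^i)=\chi(\mathcal M)$. For $v\notin Z$, the elements of $M^i_v$ satisfy
$$\lambda_iy_v=\sum_{u\in N[v]}A_{vu}y_u. \tag{6}$$

Replace each $\mathcal M^i$ by a reduced subsystem of at least the same excess. Let $P_i$ be the set of nodes whose coordinate in it is not identically zero. If $u\in P_i$, then $W_u$ contains an element of $F^i\setminus F^{i-1}$. Therefore $P_i$ contains no leader, and each node $v$ lies in at most $j$ of the sets $P_i$ and in at most $b_v$ of the sets $N[P_i]$.

*Step 3: A separator for each index.* In this step, $h$, $I$, $\rho$ and $W_{u|v}$ refer to $\mathcal M^i$. Let $R_i$ be the set of nodes $v\notin Z$ with $W_{u|v}\ne0$ for some $u\sim v$. By (6), $\rho_v\ge1$ on $R_i$.

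The edges with $I_e=1$ form a graph on $P_i$ with at least $|P_i|-\sum_eI_e$ components. Let $\mathcal C_i$ be the family of its components that avoid $R_i\cup Z$, and put $S_i=R_i\setminus P_i$. At most $|P_i\cap R_i|+|P_i\cap Z|$ components are discarded, so (1) gives
$$\chi(\mathcal M^i)\le|\mathcal C_i|-|S_i|+|P_i\cap Z|. \tag{7}$$

Let $v\in C\in\mathcal C_i$ and $u\sim v$. Then $W_{u|v}=0$, so $I_{uv}=h_u$. If $h_u=1$, then $u\in C$. Otherwise $u\notin P_i$ and $W_{v|u}\ne0$, so $u\in S_i\cup Z$. Thus $S_i\cup Z$ contains all outside neighbors of $C$ in $G$.

*Step 4: Merging the separators.* Select each index $i$ independently with probability $p=j^{-3}$. Let $S$ be the union of $Z$ and the selected sets $S_i$.

For each pair $(i,C)$ with $C\in\mathcal C_i$, fix a representative $v\in C$. Call the pair *successful* if $i$ is selected and no other selected index $i'$ has $v\in N[P_{i'}]$. This has probability at least $p(1-pb_v)$.

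Since $S_{i'}\subseteq N[P_{i'}]$, a successful pair has $v\notin S$. By Step 3, the component of $v$ in $G-S$ lies inside $C$, so it is leader-free. Different successful pairs give different components. Indeed, if the representative of a successful pair $(i',C')$ lies in $C\subseteq P_i$, then $i'=i$, and hence $C'=C$.

Each node outside $Z$ represents at most $j$ pairs. Taking the expectation of $c_0(S)-|S|$ and using (5) and (7), we obtain
$$\operatorname{def}\ge p\big(\chi(\mathcal M)-j|Z|\big)-3p^2j^2n-|Z|.$$
Therefore
$$\chi(\mathcal M)\le j^3\operatorname{def}+\frac{3n}j+(j+j^3)|Z|\le j^3\operatorname{def}+\frac{9n}j.\qquad∎$$

### C. Choice of the Horizon

*Proof of Theorem II.1:* By Lemma V.1 and Corollary III.3, it suffices to find $K=K(q,\epsilon)$ such that $\kappa_K\le\epsilon n+K\operatorname{def}$ for every $A\in\mathcal Q(G)$.

Put $k_i=(4q)^i$. Choose integers $b\ge2$ and $T$ with $9/k_b+8q^3/T\le\epsilon$, and set $K=k_{8^Tb}$. For $c\in\{b,8b,\dots,8^{T-1}b\}$, the intervals $[c-1,7c]$ are disjoint. The sequence $\kappa_k$ is nonincreasing and lies in $[0,n]$. So for one of these $c$,
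$$\kappa_{k_{c-1}}-\kappa_{k_{7c}}\le n/T.$$

Put $j=k_c$, so that $k_{7c}=j^7\le K$. Let $\mathcal M$ be the core of $\mathcal S_{j^7}$. For $v\in Y_j$, let $i\in[c,7c]$ be the largest index with $v\in Y_{k_i}$. Then $h_v\le k_{i+1}$. This follows from Lemma V.2 if $i<7c$, and it is trivial if $i=7c$. By Lemma V.3(ii),
$$\sum_{v\in Y_j}h_v\le\sum_{i=c}^{7c}4q\,k_i|Y_{k_i}|\le8q^3\big(\kappa_{k_{c-1}}-\kappa_{k_{7c}}\big)\le\frac{8q^3n}{T}.$$

Apply Observation III.1(iii) with $Y=Y_j$, and then discard the last $j$ times. By Lemma V.3(i), the resulting reduced subsystem has excess at least $\kappa_{j^7}-8q^3n/T$. Its horizon is $j^7-j>j^6$.

In this subsystem, $W_v=0$ on $Y_j$. At every other node, divide the relation of Lemma V.2 by its last nonzero coefficient. This gives a monic recurrence of order less than $j$, valid on the whole remaining horizon. Lemma V.4 now yields
$$\kappa_K\le\kappa_{j^7}\le\frac{8q^3n}T+\frac{9n}j+j^3\operatorname{def}\le\epsilon n+K\operatorname{def}.$$

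For the last assertion of the theorem, let $n\to\infty$, then $r\to\infty$, and then $\epsilon\to0$. ∎

## VI. Application: Leader Selection

In this section, we remove the assumption that the leaders are spread. The added leaders are chosen from the graph alone.

**Lemma VI.1.** *For every integer $s\ge1$, any leader set, possibly empty, can be made $s^2$-spread by adding at most $n/s+\operatorname{def}$ leaders. They can be found in polynomial time.*

*Proof:* Greedily choose a maximal family of disjoint connected sets of $s$ followers, and add one leader in each. Let $U$ be the union of these sets and $V_\ell$. Every component of $G-U$ is leader-free and has fewer than $s$ nodes.

Any $c$ of these components have at least $c-\operatorname{def}$ neighbors in $U$, as we see by taking $S$ to be the set of these neighbors. By the deficiency form of Hall's theorem, all but at most $\operatorname{def}$ components can be matched to distinct adjacent nodes of $U$.

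Attach each matched component to its node, and add a leader in each unmatched component. This partitions $V$ into connected sets of at most $s^2$ nodes, each containing a leader. Route every node to a leader within its own set. ∎

**Theorem VI.2.** *Consider a locally tree-like sequence of connected graphs with arbitrary leader sets $V_\ell$. The following are equivalent.*

*(i) $\operatorname{def}(G,V_\ell)=o(n)$.*

*(ii) There are sets $V'_\ell\supseteq V_\ell$ with $|V_\ell'\setminus V_\ell|=o(n)$ and $\gamma(G,V'_\ell)=n-o(n)$.*

*Proof:* Adding one leader cannot increase the deficiency, and it lowers the deficiency by at most one. By Lemma V.1,
$$\operatorname{def}(G,V_\ell)\le|V'_\ell\setminus V_\ell|+n-\gamma(G,V'_\ell).$$
So (ii) implies (i).

Assume (i) and fix $s$. Apply Lemma VI.1, and then Theorem II.1 with $q=s^2$. We obtain $\gamma=n-o(n)$ with at most $n/s+o(n)$ added leaders. Letting $s$ grow sufficiently slowly with $n$ gives (ii). ∎

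**Corollary VI.3.** *A locally tree-like sequence of connected graphs admits $o(n)$ leaders with $\gamma=n-o(n)$ if and only if $G-S$ has at most $|S|+o(n)$ components, uniformly in $S$. This holds whenever the graphs are regular of degree at least two.*

*Proof:* Apply Theorem VI.2 with $V_\ell=\emptyset$. In a $d$-regular graph with $d\ge2$, a tree component of $G-S$ with $c$ nodes sends $dc-2(c-1)\ge d$ edges to $S$. So there are at most $|S|$ tree components. Every other component contains a cycle, so there are at most $n/(2r)+\tau_r$ of those, for every $r$. ∎

**Remark VI.4.** Both qualifications in Theorem VI.2 are needed. A complete graph with $n/2$ leaders has deficiency zero, but unit weights give rank $m+1$ for any $m<n$ leaders. A cycle with one leader has deficiency zero and is locally tree-like, but reflection symmetry under unit weights gives $\gamma\le n/2+1$.

**Remark VI.5.** The characterization reaches beyond path packings. Take connected, locally tree-like graphs with independence number $o(n)$, such as Erdős–Rényi graphs of average degree $\ln^2n$. Attach a leaf to every node.

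After deleting $S$, at most $|S|$ components are isolated leaves. The other components yield an independent set of the original graph. So Corollary VI.3 gives $o(n)$ leaders with $\gamma=n-o(n)$. However, a path contains at most two leaves, so $\sigma_K\le n/2+o(n)$ for every $K$.

## VII. Comparison of Bounds on Random Graphs

We now compare $\gamma$ with the known bounds. A sequence of nodes is *pseudo-monotonically increasing* (PMI) if each entry can be assigned a leader to which it is strictly closer than every later entry. The distance-based bound $\delta$ is the greatest length of such a sequence [1], [2].

In *zero forcing*, the leaders start black, and a black node with exactly one white neighbor turns that neighbor black. The bound $\zeta$ is the final number of black nodes [3]. The *combined bound* is $\delta$ computed with the final black set as leaders [4]. It is at least $\max(\delta,\zeta)$.

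**Theorem VII.1.** *Let $G$ be an Erdős–Rényi graph with edge probability $d/n$, where $3\le d\le n^{1/4}$, and put $s=\lceil4n\ln d/d\rceil$. With probability tending to one, the following hold for all leader sets simultaneously.*

*(i) If $m\ge\sqrt{6sn}$, then*
$$\gamma\ge n-s-144\,\frac{n^2\ln d}{m\ln n}.$$

*(ii) The distance-based, zero-forcing and combined bounds are all at most $m+4s$.*

*Proof:* The probability that some two disjoint sets of $s$ nodes have no edge between them is at most
$$\binom ns^2e^{-ds^2/n}\le d^{-2s}\to0.$$
Put $r=\lfloor\ln n/(4\ln d)\rfloor\ge\ln n/(8\ln d)$. The expected number of cycles of length at most $2r$ is at most $d^{2r}\le\sqrt n$. We may therefore assume that any two disjoint $s$-sets are joined by an edge, and that $\tau_r\le n/r$.

(i) Let $K=\lceil2n/m\rceil\le3n/m$, so that $Ks\le m/2$. Grow disjoint stems from the leaders in $K-1$ rounds. In each round, take a maximal matching between the current tips and the uncovered nodes, and stop the stems whose tips are unmatched.

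Suppose at least $s$ nodes remain uncovered at the end. Then each round stops fewer than $s$ stems. So each of the $K$ layers has at least $m/2$ nodes, and together they cover at least $n$ nodes. This is a contradiction. Hence $\sigma_K\ge n-s$, and Theorem IV.1 gives $\gamma\ge n-s-6Kn/r$, which implies (i).

(ii) Consider a PMI sequence of length at least $s$, and let $Y$ be its last $s$ entries. Among the earlier entries, delete the last one assigned to each leader. Every remaining entry is closer to its leader, by at least two, than every node of $Y$. So it has no neighbor in $Y$, and fewer than $s$ entries remain. Thus $\delta\le m+2s$.

After $s$ forcing steps, the $s$ nodes that forced have no white neighbor. So fewer than $s$ white nodes remain, and $\zeta\le m+2s$. Applying the estimate for $\delta$ to the final black set proves (ii). ∎

Suppose $d\to\infty$ and $d=n^{o(1)}$. Then, with probability tending to one, every leader set with
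$$\frac mn\gg\max\Big(\sqrt{\frac{\ln d}d},\ \frac{\ln d}{\ln n}\Big)$$
has $\gamma=n-o(n)$. This range includes sets of size $o(n)$, for which all three known bounds are $o(n)$.

## VIII. Conclusion

We characterized when a connected, locally tree-like network can be made almost completely controllable for all weights by adding $o(n)$ leaders. The condition is that no node set separates many more leader-free components than its own size. We also gave an explicit stem-based bound. It determines the dimension of SSCS up to $o(n)$ for Erdős–Rényi graphs of growing, subpolynomial average degree with a linear number of leaders.

The results concern dimension up to $o(n)$, and they do not address exact controllability or control energy. The horizon $K(q,\epsilon)$ from our proof is doubly exponential in $q^3/\epsilon$. It remains open to find the asymptotic value of $\gamma$ when the deficiency is linear in $n$.

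## Appendix: Proof of Proposition III.2

For quadratic forms $Q\succeq0$ and $R\succ0$ on the same space, let $\operatorname{tr}(Q/R)$ be the sum of $Q$ over an $R$-orthonormal basis. If $\phi$ is linear, $\Phi\succ0$ and $R\circ\phi\le a\Phi$, then
$$\operatorname{tr}\big((Q\circ\phi)/\Phi\big)\le a\operatorname{tr}(Q/R). \tag{8}$$
Indeed, $\phi\phi^T\preceq aI$ in orthonormal bases.

**Lemma A.1.** *Suppose $\kappa=0$ and $\lambda>1$. There are positive definite forms $Q_{uv}$ on $F_u\oplus F_v$, one for each ordered pair of adjacent nodes, such that*
$$R_{uv}:=Q_{uv}+Q_{vu}\le\lambda S_v\ \text{ on }X_v,\qquad\text{where }S_v:=\sum_{w\sim v}Q_{vw}. \tag{9}$$

*Proof:* Suppose not. Then the convex cone of tuples $\big((\lambda S_v-R_{uv})|_{X_v}\big)_{(v,u)}$ misses the open cone of positive definite tuples. By separation, there are positive semidefinite matrices $Y_{vu}$ with range in $X_v$, not all zero, such that
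$$\sum_{(v,u)}\langle Y_{vu},\lambda S_v-R_{uv}\rangle\le0$$
for every choice of the forms.

For $e=uv$, let $\pi_{ve}$ be the projection from the coordinates on $N[v]$ to those on $e$. Put
$$Y_v=\sum_{u\sim v}Y_{vu},\qquad Y_e=\pi_{ve}Y_{vu}\pi_{ve}^T+\pi_{ue}Y_{uv}\pi_{ue}^T.$$
The coefficient of $Q_{vu}$ in the inequality must be negative semidefinite. This means $\lambda\pi_{ve}Y_v\pi_{ve}^T\preceq Y_e$. So the ranges $M_v$ of $Y_v$ and $M_e$ of $Y_e$ form a subsystem.

Write $^+$ for the pseudoinverse. The matrix $\sqrt\lambda\,(Y_e^+)^{1/2}\pi_{ve}Y_v^{1/2}$ is a contraction, so $\lambda\pi_{ve}^TY_e^+\pi_{ve}\preceq Y_v^+$ on $M_v$. Therefore
$$\sum_v\dim M_v=\sum_{(v,u)}\operatorname{tr}(Y_v^+Y_{vu})\ge\lambda\sum_e\operatorname{tr}(Y_e^+Y_e)=\lambda\sum_e\dim M_e.$$
The left side is positive, so this subsystem has positive excess. This contradicts $\kappa=0$. ∎

*Proof of Proposition III.2:* If $\kappa>0$, choose $v$ with $M_v\ne0$ in the core. Replace $X_v$ by a hyperplane of $X_v$ that does not contain $M_v$. This lowers $\kappa$ by at least one, lowers $\dim H$ by at most one, and raises $c_v$ by one. It therefore suffices to treat $\kappa=0$.

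In that case $X_v=0$ at isolated nodes, so we may discard them. Take the forms of Lemma A.1.

*Step 1: An inner product on $H$.* On the projection of $X_v$ to $F_v$, define the positive definite form
$$D_v(y_v)=\min\{S_v(x):x\in X_v,\ x_v=y_v\}.$$
Let $\Pi_{uv}$ be the $R_{uv}$-orthogonal projection of $F_u\oplus F_v$ onto $F_u\oplus0$. Put
$$T_{uv}=Q_{uv}\circ\Pi_{uv},\qquad\Phi_v=D_v+\sum_{u\sim v}T_{uv},\qquad\Phi=\sum_v\Phi_v.$$
Then $\Phi$ is positive definite on $H$. For $y\in H$, inequality (9) gives
$$R_{uv}(y-\Pi_{uv}y)=\min_{x_u}R_{uv}(x_u,y_v)\le\lambda D_v(y_v).$$
Hence, on $H$,
$$Q_{uv}\le2T_{uv}+2\lambda D_v\le2\lambda\Phi_v,\qquad S_v\le2\lambda\Phi. \tag{10}$$

*Step 2: A trace bound.* Put $t_{uv}=\operatorname{tr}(T_{uv}/R_{uv})$ and $f_v=\sum_{u\sim v}\dim F_u$. The space $X_v^0=\{x\in X_v:x_v=0\}$ has dimension at least $f_v-c_v$. On $F_u\oplus0$, the trace of $Q_{vu}$ relative to $R_{uv}$ is $\dim F_u-t_{uv}$. Taking traces on $X_v^0$ and using (8) and (9),
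$$f_v-c_v\le\dim X_v^0=\sum_{u\sim v}\operatorname{tr}(Q_{vu}/S_v)\le\lambda\Big(f_v-\sum_{u\sim v}t_{uv}\Big).$$
Thus
$$\sum_{u\sim v}t_{uv}\le c_v+(\lambda-1)f_v. \tag{11}$$

*Step 3: Using the girth.* Fix a node $o$. For $1\le i\le r$, let $\Psi_i$ be the sum of $Q_{uv}$ over all paths of $i$ edges from $o$, where $(u,v)$ is the last step of the path. Thus $\Psi_1=S_o$. There is no cycle of length at most $2r$, so all these paths have different endpoints. By (10), $\sum_{i=1}^r\Psi_i\le2\lambda\Phi$ on $H$.

By (9), on $H$ we also have
$$Q_{uv}\le\sum_{w\sim v,\ w\ne u}Q_{vw}+(\lambda-1)S_v.$$
So $\Psi_i\le\Psi_{i+1}+2\lambda(\lambda-1)n\Phi$ for $i<r$. It follows that
$$S_o\le\theta\Phi\ \text{ on }H,\qquad\text{where }\theta=\frac{2\lambda}r+2\lambda(\lambda-1)nr.$$

*Step 4: Counting dimensions.* On $H$, we now have $D_v\le S_v\le\theta\Phi$ and $R_{uv}\le\lambda\theta\Phi$. By (8),
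$$\dim H=\sum_v\operatorname{tr}(\Phi_v/\Phi)\le\theta\sum_v\dim F_v+\lambda\theta\sum_v\sum_{u\sim v}t_{uv}.$$
Insert (11) and let $\lambda\to1$. This gives $\dim H\le\frac2r\sum_v(\dim F_v+c_v)$. ∎
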